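\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The quantum query complexity of a simplex pivot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many times a quantum algorithm must query a sparse basis matrix to carry out one iteration of the simplex method. Consider a linear program with $m$ constraints and $n\ge 2m$ variables, whose columns and right-hand side have norm at most $\eta$. Let the normalized basis have $O(1)$ nonzeros per row and column, and let $\kappa\ge\log^2 m$ bound the norm of its inverse. Write $\rho$ for $\kappa\eta$ divided by the absolute tolerance. Testing feasibility, testing unboundedness, and performing a ratio test with step length at most one have query complexity
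$\tilde\Theta(\min\{m,\ \kappa\rho m^{1/4},\ \kappa\rho^{3/2}\})$.
Pricing can be done with $\tilde O(\min\{m,\ \kappa\rho n^{1/4},\ \kappa\rho^2\})$ queries, and we prove a lower bound that matches this up to an arbitrarily small power. Thus, in Nannicini's quantum ratio test, the factor $\sqrt m$ can be reduced to $m^{1/4}$ and in general no further. Even for polylogarithmic $\kappa$, the ratio test needs $\tilde\Omega(m)$ queries once the tolerance is $m^{-3/4}$. The lower bounds hold in the sparse oracle model, for arbitrary quantum algorithms that are given all data except the basis. The upper bounds count queries, not gates.
\end{abstract}

\section{Introduction}\label{sec:intro}

An iteration of the simplex method solves a few linear systems with the basis matrix, and retains only two indices from their solutions. Nannicini \cite{Nan} used this observation to design quantum subroutines for the simplex method that never write those solutions down. Each subroutine has three nested parts. A quantum linear system algorithm (QLSA) prepares a solution, amplitude estimation finds the sign of one number derived from it, and Grover search runs over the rows or columns. The three costs multiply. For instance, the ratio test makes $\tilde O(\eta\kappa^2\sqrt m/\delta)$ queries to a basis of constant sparsity, where $\delta$ is the feasibility tolerance.

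Each part is optimal on its own, and in its closing section \cite{Nan} suggests on such grounds that the factors in the cost of pricing may be unavoidable for schemes of this kind. However, optimality of the parts gives no lower bound for the product, because the numbers being searched are not independent. All basic variables are coordinates of one vector, and all reduced costs are affine functions of one other vector. Moreover, an algorithm that queries the basis sees its entries exactly, and it need not call a QLSA at all. In this paper we find out what the product should be replaced with.

\paragraph{Our results.}
We count queries to the sparse oracle of the basis $A_B$, which has at most $d$ nonzeros in each row and column. We assume $\|A_B\|\le1$, $\|A_B^{-1}\|\le\kappa$ and $\|c_B\|=1$. The right-hand side and all columns have norm at most $\eta$, where $\eta\ge1$. The tolerances $\delta,\epsilon\in(0,1]$ are absolute. Sect.~\ref{sec:simplex} defines the problems; in particular, the ratio test comes with the promise that a step of length one is infeasible. Our first result is about the rows.

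\begin{theorem}\label{thm:rows}
Let $\rho=\kappa\eta/\delta$ and
\[
W_{\rm row}=\min\{m,\ \kappa\rho\, m^{1/4},\ \kappa\rho^{3/2}\}.
\]
The feasibility test, the unboundedness test and the ratio test can be performed with $\tilde O(dW_{\rm row})$ queries. If $\kappa\ge\log^2m$, each of them requires $\tilde\Omega(W_{\rm row})$ queries, already for $d=5$.
\end{theorem}

For constant $d\ge5$ this is tight in $m,\kappa,\eta$ and $\delta$ simultaneously. With $\kappa=\log^2m$ and $\eta=1$, the complexity is
\[
\tilde\Theta(\delta^{-3/2})\ \text{ if }\delta\ge m^{-1/2},\qquad
\tilde\Theta(m^{1/4}/\delta)\ \text{ if }m^{-3/4}\le\delta\le m^{-1/2},\qquad
\tilde\Theta(m)\ \text{ if }\delta\le m^{-3/4}.
\]
In the last range, reading the whole basis classically is optimal up to polylogarithmic factors. If instead $\eta$ and $\delta$ are constants, the complexity is $\tilde\Theta(\min\{m,\kappa^{5/2}\})$, and the same happens at $\kappa=m^{2/5}$. Our second result is about the columns.

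\begin{theorem}\label{thm:cols}
Let $\rho=\kappa\eta/\epsilon$ and
\[
W_{\rm col}=\min\{m,\ \kappa\rho\, n^{1/4},\ \kappa\rho^{2}\}.
\]
The optimality test and pricing with Dantzig's rule can be performed with $\tilde O(dW_{\rm col})$ queries. If $\kappa\ge\log^2m$ and $n\ge2m$, then for every fixed $\gamma\in(0,1)$ each of them requires $\tilde\Omega(W_{\rm col}^{1-\gamma})$ queries, already for $d=5$ and nonbasic columns with $O(\gamma^{-2})$ nonzeros.
\end{theorem}

The nonbasic columns are known to the algorithm in Thm.~\ref{thm:cols}. The dependence on $n$ is therefore not the cost of finding an unknown column: adding known columns makes the basis harder to check. For example, take $\kappa=\log^2m$, $\eta=1$ and $\epsilon=m^{-1/2}$. Then $\tilde O(m^{3/4})$ queries suffice for $2m$ columns, whereas $m^2$ columns force $\tilde\Omega(m^{1-\gamma})$ queries.

The lower bounds are the main contribution. We give the algorithms to show that the lower bounds cannot be raised, and we make no claim about their gate complexity.

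Sect.~\ref{sec:lit} reviews earlier work and Sect.~\ref{sec:simplex} fixes the model. Sect.~\ref{sec:overview} lists the results that we use and outlines the lower bounds, which are developed in Sect.~\ref{sec:details}. Sect.~\ref{sec:upper} gives the algorithms and Sect.~\ref{sec:future} some open questions. All proofs are in the appendix.

\section{Comparison with the existing literature}\label{sec:lit}

Table~\ref{tab:summary} compares the available bounds. The optimality tolerance of \cite{Nan} is relative to $\|(A_B^{-1}A_k,c_k)\|$. This norm is $O(\kappa\eta)$ for every column whose reduced cost does not have an obvious sign, and the table converts to an absolute tolerance accordingly. The second row combines a QLSA with $\ell_\infty$ tomography \cite{ACGN} or with classical shadows \cite{HKP}. The tomography bound is optimal for learning all amplitudes \cite{ACGN}, but a pivot does not require learning them.

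\begin{table}[h]
\centering
\caption{Queries to the basis for $d=O(1)$, without polylogarithmic factors. The last row is under the assumptions of Thms.~\ref{thm:rows} and \ref{thm:cols}.}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
 & Feasibility and ratio test & Optimality test\\
\hline
Nannicini \cite{Nan} & $\kappa\rho\sqrt m$ & $\kappa\rho\sqrt n$\\
QLSA and readout \cite{ACGN,HKP} & $\kappa\rho\min\{\sqrt m,\rho\}$ & $\kappa\rho^2$\\
Reading the basis & $m$ & $m$\\
\hline
This paper, upper bound & $\min\{m,\kappa\rho m^{1/4},\kappa\rho^{3/2}\}$ & $\min\{m,\kappa\rho n^{1/4},\kappa\rho^2\}$\\
This paper, lower bound & $\min\{m,\kappa\rho m^{1/4},\kappa\rho^{3/2}\}$ & $\min\{m,\kappa\rho n^{1/4},\kappa\rho^2\}^{1-\gamma}$\\
\hline
\end{tabular}
\end{table}

The earlier lower bounds that we know of address other questions. Ammann et al.\ \cite{Amm} study the gate counts of the particular subroutines of \cite{Nan}. The bounds of \cite{AGGW,AG} concern solving an entire linear program. For linear systems there are lower bounds on preparing the solution state \cite{HHL,Pat} and on estimating one expectation value in it \cite{HHL,Ala}. Algorithms that locate the largest amplitude of a state, under gap or concentration assumptions, appear in \cite{RR,BS}.

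Our proofs borrow several ideas. We write a circuit as a linear system as in \cite{HHL}, and we hide a signal behind a Hadamard transform of Gaussian data as in Forrelation \cite{Aar}. The bound for the rows is an instance of the polynomial method \cite{BBCMW}, and ends with the argument of Nisan and Szegedy for OR \cite{NS}. Its closest relative is the lower bound on the approximate degree of surjectivity \cite{BKT}, which also combines OR with a moment-matching pair and also has exponent $3/4$. The bound for the columns is a hybrid argument \cite{BBBV}. It keeps the random input in a Fourier-transformed register, following \cite{Zha}, and uses low-degree projections in the spirit of \cite{BSp}. The algorithms are solutions of the dual adversary bound for unitary oracles \cite{LMRSS,Bel}. They are built from phase states like those of Jordan \cite{Jor}, and they balance setup against checking as in \cite{Amb}.

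\section{Overview of the simplex steps}\label{sec:simplex}

The linear program is $\min\{c^\top x: Ax=b,\ x\ge0\}$ with $A\in\R^{m\times n}$. For a basis $B$, the nonbasic set $N$, and a given $k\in N$, put
\[
x=A_B^{-1}b,\qquad u=A_B^{-1}A_k,\qquad y=A_B^{-\top}c_B,\qquad \bar c_j=c_j-y^\top A_j .
\]
We consider five tasks, each to be solved with probability at least $2/3$.
\begin{itemize}
\item \emph{Feasibility test:} distinguish $x\ge0$ from $\min_jx_j\le-\delta$.
\item \emph{Unboundedness test:} distinguish $u\le0$ from $\max_ju_j\ge\delta$.
\item \emph{Ratio test:} given that $x\ge0$ and $\min_j(x-u)_j\le-\delta$, find a row $\ell$ with $u_\ell>0$ and $x-(x_\ell/u_\ell)u\ge-\delta\one$.
\item \emph{Optimality test:} distinguish $\bar c_N\ge0$ from $\min_{j\in N}\bar c_j\le-\epsilon$.
\item \emph{Pricing:} either find $k\in N$ with $\bar c_k<0$ and $\bar c_k\le\min_{j\in N}\bar c_j+\epsilon$, or correctly report that $\min_{j\in N}\bar c_j>-\epsilon$.
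\end{itemize}
The second promise in the ratio test limits the step length, so that every point examined along the edge has norm $O(\kappa\eta)$.

A query returns, in superposition, an entry of $A_B$ or the position of a possibly nonzero entry in a given row or column. This is the oracle $P_{A_B}$ of \cite{Nan}. The entries belong to a finite set known to the algorithm, and the complexity is the worst case over such sets. The data $b,c,A_N$ and all operations other than queries are free.

\section{Lower bounds: overview}\label{sec:overview}

\subsection{Preliminaries}\label{sec:prelim}

Logarithms are binary, $\one$ is the all-one vector, and $\|\cdot\|$ is the Euclidean or spectral norm. The notation $\tilde O$ hides powers of $\log(mnd\rho)$, and $\tilde\Omega$ hides powers of $\log m$. We write $H$, or $H_M$, for the orthogonal Walsh--Hadamard matrix of order $M=2^q$. We use the following published results.

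\begin{theorem}[Lemma 3.5 in \cite{RV}]\label{thm:rv}
Let $x_1,\dots,x_M\in[-1,1]^M$, let $\varepsilon_i$ be independent random signs, and let $2\le s\le M$. For an absolute constant $C$,
\[
\E\max_{|S|\le s}\Big\|\sum_i\varepsilon_i(x_ix_i^\top)_{S,S}\Big\|\le C\sqrt s\,\log^2M\cdot\max_{|S|\le s}\Big\|\sum_i(x_ix_i^\top)_{S,S}\Big\|^{1/2}.
\]
\end{theorem}

\begin{theorem}[\cite{HLS,LMRSS,Kim} and \cite{NW}]\label{thm:comp}
Let $Q$ denote bounded-error quantum query complexity. For partial Boolean functions $f,g$, we have $Q(f\circ g)=\Omega(Q(f)Q(g))$. For even $J$, deciding whether $J-1$ signs sum to $1$ or to $-1$ requires $\Omega(J)$ queries.
\end{theorem}

\begin{theorem}[Thm.~41 and Lemma 48 in \cite{GSLW}]\label{thm:qlsa}
For $0<\xi<1/2$, there is a circuit with $O(d\kappa\log(d\kappa/\xi))$ queries whose top-left block is a real matrix within distance $\xi$ of $A_B^{-1}/(4\kappa)$. The same holds for $A_B^{-\top}$.
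\end{theorem}

\begin{theorem}[Lemma 4.2 in \cite{LMRSS}]\label{thm:gap}
Let $\Pi,\Pi'$ be orthogonal projectors, and let $P_\Theta$ project onto the eigenvectors of $(2\Pi-I)(2\Pi'-I)$ with eigenphase in $[-\Theta,\Theta]$. If $\Pi'v=0$, then $\|P_\Theta\Pi v\|\le\Theta\|v\|/2$.
\end{theorem}

\begin{theorem}[Thm.~1 in \cite{HKP}]\label{thm:shadows}
The expectations of $n$ observables of Frobenius norm $O(1)$ can all be estimated to error $\xi$, with probability $2/3$, from $O(\xi^{-2}\log(2n))$ copies of a state.
\end{theorem}

We also need two classical inequalities. By Markov's, a real polynomial $p$ of degree $K$ has $\max_{[0,1]}|p'|\le2K^2\max_{[0,1]}|p|$. By Bernstein's, a function $f$ on $\R$ with spectrum in $[-\omega,\omega]$ has $\|f^{(l)}\|\le\omega^l\|f\|$ in the $L^1$ and $L^\infty$ norms, whenever the right-hand side is finite.

\subsection{High-level description of the lower bounds}

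The hard basis stores a vector $z$ in its entries. Solving a system with it computes $\Phi z$, where $\Phi$ consists of $r$ rows of a fast orthogonal transform. We choose $z$ to be a hidden signal $h\in\R^r$, spread out by $\Phi^\top$, plus noise. We then regard the acceptance probability as a function of $h$ and bound its frequencies.

For the rows, the noise lies in the kernel of $\Phi$. It hides $h$ from individual queries but has no effect on the solution, so the signal may be far smaller than the noise. This is what permits arbitrary $\kappa$ and $\delta$. We show that after $T$ queries, every frequency has only $\tilde O(T^2/(\kappa\rho)^2)$ large coordinates. Detecting one negative variable among $r$ requires about $\sqrt r$ large coordinates, because OR has approximate degree $\sqrt r$. Hence $T=\tilde\Omega(\kappa\rho r^{1/4})$. The bound on $\|A_B^{-1}\|$ allows $r$ to be about $\min\{m,\rho^2\}$.

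For the columns, we need $r^2$ reduced costs that depend on only $r$ hidden bits. These cannot be varied independently, so the reduction to OR is unavailable. Instead we show that for a typical column, the state of the algorithm on inputs where that column can enter is close to a low-degree extrapolation of its states on optimal inputs. Extrapolation has moderate norm, so it cannot turn a tiny acceptance amplitude into a large one.

\section{Details of the lower bounds}\label{sec:details}

\subsection{Construction of the basis}\label{sec:basis}

Call an orthogonal matrix a \emph{layer} if some simultaneous permutation of rows and columns makes it block diagonal with blocks of order at most two. The matrix $H_M$ is a product of $q=\log M$ layers.

\begin{proposition}\label{prop:basis}
Let $G_1,\dots,G_{3q}$ be layers of order $M=2^q$, let $\Phi$ consist of $r$ rows of $G_{3q}\cdots G_1$, and let $|\beta|\le1\le\sigma$. For $z\in[-1,1]^M$ there is an invertible matrix $A(z)$ of order $O(Mq)$, with $\|A(z)\|\le1$, such that:
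\begin{enumerate}
\item[(a)] Its nonzeros lie in a fixed pattern with at most five positions per row and column. Each entry depends on at most one coordinate of $z$.
\item[(b)] The vector $A(z)^{-1}e_1$ has $r$ designated \emph{output} coordinates, equal to $4\sigma^2(\beta\one-\Phi z)/\sqrt M$.
\item[(c)] If $\|\beta\one-\Phi z\|\le\sqrt M/\sigma$, then $\|A(z)^{-1}\|=O(q\sigma)$.
\item[(d)] If $\|G_l\cdots G_1z\|_\infty\le1$ for all $l$, then the other coordinates of $A(z)^{-1}e_1$ are nonnegative.
\end{enumerate}
\end{proposition}

The output is amplified by $\sigma^2$, while the norm of the inverse grows only like $\sigma$. This is the origin of the factor $\kappa^2$ in $\kappa\rho$.

\subsection{Phase queries and noise}\label{sec:phase}

A \emph{phase query} to $z\in\R^M$ is the map $\ket{a,\lambda}\mapsto e^{\ii\lambda z_a}\ket{a,\lambda}$, where $\lambda$ ranges over a finite set of reals chosen by the algorithm. By induction, the state after $t$ phase queries is a finite sum
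\begin{equation}\label{eq:state}
\psi_t(z)=\sum_{\zeta}e^{\ii\ip{\zeta}{z}}v_{t,\zeta},
\end{equation}
in which each $\zeta\in\R^M$ has at most $t$ nonzeros and the vectors $v_{t,\zeta}$ do not depend on $z$. It suffices to prove lower bounds for phase queries.

\begin{lemma}\label{lem:phase}
Let $\mathrm{rd}$ be a step function on $\R$ with finitely many jumps. Fix finitely many distributions of $z$ whose one-dimensional marginals have no atoms. The acceptance probabilities, under these distributions, of an algorithm with $T$ queries to $(\mathrm{rd}(z_a))_a$ can be approximated arbitrarily well by one algorithm with $2T$ phase queries.
\end{lemma}

The entries of $\zeta$ in \eqref{eq:state} can be arbitrarily large. To control them we use noise that is almost Gaussian and has bounded spectrum.

\begin{lemma}\label{lem:noise}
Let $M=2^q$, and let $V\subseteq\R^M$ be a subspace with orthogonal projector $P$. There is a unit vector $\varphi\in L^2(V)$ whose Fourier transform vanishes outside $\{\omega\in V:\|\omega\|_\infty\le q\}$, and such that $|\varphi|^2$ is within total variation distance $\sqrt{2M}e^{-q^2}$ of the standard Gaussian density on $V$. If $g$ has density $|\varphi|^2$ and $\|P\zeta\|_\infty>2q$, then $\E e^{\ii\ip{\zeta}{g}}=0$.
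\end{lemma}

\subsection{Feasibility, and the variable leaving the basis}\label{sec:rows}

We need a fast transform in which all small submatrices have small norm.

\begin{lemma}\label{lem:rip}
There is a constant $C_0$ such that, for every $M=2^q\ge2$, some diagonal sign matrix $D$ satisfies
\[
\|(HDH)_{S,S'}\|\le C_0q^3\sqrt{(|S|+|S'|)/M}\qquad\text{for all }S,S'.
\]
\end{lemma}

Let $\Phi$ be the first $r$ rows of this $HDH$. For $j$ uniform in $\{0,\dots,q-1\}$, let $\mu_1$ be the law of $\cos(2\pi j/q)$ and $\mu_0$ the law of $\cos(2\pi(j+\frac12)/q)$. Averaging over $q$ equally spaced angles is exact for trigonometric polynomials of degree below $q$. So for $q\ge2$ the two laws have mean zero and the same moments of order below $q$. Moreover,
\begin{equation}\label{eq:mu}
\mu_0([-1,1-2/q^2])=1,\qquad\mu_1(\{1\})=1/q .
\end{equation}
For $\theta\in[0,1]$ and $\tau>0$, let $\mathcal D_\theta$ be the law of
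\[
z=\tau\Phi^\top h+g,
\]
where the $r$ coordinates of $h$ are independent with law $(1-\theta)\mu_0+\theta\mu_1$, and $g$ is an independent standard Gaussian on $\ker\Phi$. Note that $\Phi z=\tau h$ exactly.

\begin{proposition}\label{prop:rows}
Let $q$ be sufficiently large, $10q\le r\le M/q^7$ and $0<\tau\le1$. An algorithm whose acceptance probabilities under $\mathcal D_0$ and $\mathcal D_{10q/r}$ differ by at least $1/4$ makes at least
$q^{-9}\min\{M,\ \sqrt M\,r^{1/4}/\tau\}$
phase queries.
\end{proposition}

Storing a rounded multiple of $z$ in the matrix of Prop.~\ref{prop:basis} gives the lower bound of Thm.~\ref{thm:rows}.

\subsection{Optimality, and the variable entering the basis}\label{sec:cols}

In this subsection $k\ge3$ is a fixed integer, and $r=2^q$ is large in terms of $k$. Put
\[
w=4k^2,\qquad p=r^{-1/k^2},\qquad K=\lfloor r^{1-1/k}/w\rfloor .
\]
The following sets will be the supports of the nonbasic columns.

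\begin{lemma}\label{lem:sets}
There are sets $C_1,\dots,C_{r^2}\subseteq\{1,\dots,r\}$ of size $w$ such that, whenever $|S|\le K$, at most $6r$ indices $j$ satisfy $|S\cap C_j|\ge k$.
\end{lemma}

Let $\pi_0$ be the law of $h\in\{0,1\}^r$ with independent coordinates of mean $p$. For $j\ge1$, let $\pi_j$ be $\pi_0$ conditioned on $h_{C_j}=\one$. For $j\ge0$, let $\mathcal E_j$ be the law of
\[
z=H(h-p\one)+\frac{g}{4wq},
\]
where $h\sim\pi_j$ and $g$ is an independent standard Gaussian on $\R^r$.

\begin{proposition}\label{prop:cols}
An algorithm that accepts with probability at most $1/r$ under $\mathcal E_0$, and at least $2/3$ under each of $\mathcal E_1,\dots,\mathcal E_{r^2}$, makes $\Omega(r^{1-2/k}/q^4)$ phase queries. The implied constant depends only on $k$.
\end{proposition}

This treats well-conditioned bases at tolerance about $r^{-1/2}$. To obtain the whole lower bound of Thm.~\ref{thm:cols}, we replace each binary digit of $z$ by a sum of many signs and apply Thm.~\ref{thm:comp}.

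\section{Matching algorithms}\label{sec:upper}

Say that a unitary $U$ \emph{prepares} $y\in\R^m$ if $(\bra0\otimes I)U\ket0\ket0=y$; in particular $\|y\|\le1$. A call is one use of controlled $U$ or $U^\dagger$. All five tasks reduce to testing whether such a vector lies in a known polyhedron.

\begin{proposition}\label{prop:poly}
Let $a_1,\dots,a_n\in\R^m$ have norm at most one, let $\theta_1,\dots,\theta_n\in\R$, and let $0<\xi\le1$. Let $U$ belong to a known finite set and prepare $y$. One can distinguish ``$\ip{a_j}{y}\le\theta_j$ for all $j$'' from ``$\ip{a_j}{y}\ge\theta_j+\xi$ for some $j$'', with bounded error, using any one of the following numbers of calls:
\begin{enumerate}
\item[(a)] $O(n^{1/4}/\xi)$;
\item[(b)] $O(\xi^{-3/2})$, if the $a_j$ are orthonormal;
\item[(c)] $O(\xi^{-2}\log(2n))$.
\end{enumerate}
\end{proposition}

Part (c) is immediate from Thm.~\ref{thm:shadows}. The idea for (a) is to record each inner product $\ip{a_j}{y}$ in a phase, with amplitude $\sqrt p$. This costs $\sqrt{pn}/\xi$ calls. Checking that the record, together with $y$, is consistent with the polyhedron costs $1/(\xi\sqrt p)$ calls. The two terms balance at $p=n^{-1/2}$. For orthonormal $a_j$ the record also costs at most $\sqrt p/\xi^2$, which gives (b). The upper bounds in Thms.~\ref{thm:rows} and \ref{thm:cols} follow from Thm.~\ref{thm:qlsa} and binary search.

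\section{Future research}\label{sec:future}

Our bounds leave open the dependence on $d$, the range $\kappa<\log^2m$, and whether the loss $\gamma$ in Thm.~\ref{thm:cols} can be reduced to a polylogarithmic factor. They do not determine the gate complexity, nor do they cover memory that also stores precomputed functions of many entries. Steepest edge prices are not affine in the dual vector, so Prop.~\ref{prop:poly} does not apply to them, and that rule might be strictly more expensive than Dantzig's. Finally, consecutive bases differ in one column, so the cost of a sequence of pivots could be smaller than the sum of the individual costs.

\appendix
\section{Proofs}

\subsection{Proofs from Section \ref{sec:basis}}

\begin{proof}[Proof of Prop.~\ref{prop:basis}]
Write $H=H^{(q)}\cdots H^{(1)}$, where $H^{(l)}$ applies $H_2$ to the $l$-th bit of the index. Let $E=\left(\begin{smallmatrix}I&0\\I&I\end{smallmatrix}\right)$, and let $\Sigma$ select the $r$ rows that define $\Phi$. The unknowns are $t\in\R$, $o_0,\dots,o_q\in\R^M$, $s_0,\dots,s_{3q}\in\R^{2M}$, and the outputs $v\in\R^r$. The equations are
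\begin{gather*}
t/\sigma=1,\qquad o_0=te_1,\qquad o_l=H^{(l)}o_{l-1},\qquad s_0=\begin{pmatrix}I\\ I+\diag(z)\end{pmatrix}o_q,\\
s_l=\begin{pmatrix}I&0\\ I-G_l&G_l\end{pmatrix}s_{l-1}=E(I\oplus G_l)E^{-1}s_{l-1},\qquad
v/\sigma=\Sigma\begin{pmatrix}(1+\beta)I&-I\end{pmatrix}s_{3q}.
\end{gather*}
Moving all unknowns to the left gives a block bidiagonal matrix $A_0$ and the right-hand side $e_1$. Its diagonal blocks have norm at most $1$. Its subdiagonal blocks have norm at most $3$, since $\|E\|\|E^{-1}\|<3$. Set $A(z)=A_0/4$. Then $\|A(z)\|\le1$, and (a) holds by inspection.

In the solution of the system above, every $o_l$ is nonnegative, $o_q=\sigma\one/\sqrt M$, and
\[
s_l=\frac{\sigma}{\sqrt M}\begin{pmatrix}\one\\ \one+G_l\cdots G_1z\end{pmatrix},\qquad v=\frac{\sigma^2}{\sqrt M}(\beta\one-\Phi z).
\]
This proves (b) and (d).

Any product of consecutive subdiagonal blocks has norm at most $\sqrt5\cdot3\cdot\sqrt5=15$, because the inner factors $E^{-1}E$ cancel. A nonzero block of $A_0^{-1}$ is such a product up to sign, multiplied by $\sigma$ if it is in the first block column, and by $\sigma$ if it is in the last block row. So all blocks except the lower-left corner have norm at most $15\sigma$. The corner equals $v$, whose norm is at most $\sigma$ under the hypothesis of (c). There are $O(q)$ block rows and columns, and (c) follows.
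\end{proof}

\subsection{Proofs from Section \ref{sec:phase}}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Prepare the uniform superposition over $\lambda\in\{0,1/J,\dots,(J^2-1)/J\}$, make one phase query, and apply the inverse Fourier transform. This is phase estimation. It gives an estimate of $z_a$ modulo $2\pi J$, and its representative in $[-\pi J,\pi J)$ converges to $z_a$ in probability as $J\to\infty$. Answer the query with the rounded estimate, and uncompute with a second phase query. If no coordinate of $z$ is at a jump of $\mathrm{rd}$, the simulated query converges to the exact one. This is the case almost surely, so dominated convergence gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\varphi_0$ be the square root of the Gaussian density on $V$. Then $|\hat\varphi_0|^2$ is the Gaussian density on $V$ with covariance $P/4$. Its mass $\alpha$ outside the cube $\|\omega\|_\infty\le q$ is at most $2Me^{-2q^2}$. Define $\hat\varphi$ by restricting $\hat\varphi_0$ to the cube and normalizing. The pure states $\varphi$ and $\varphi_0$ have trace distance $\sqrt\alpha$, which bounds the total variation distance. Finally,
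$\E e^{\ii\ip\zeta g}=\int_V\overline{\hat\varphi(\omega)}\,\hat\varphi(\omega-P\zeta)\,d\omega$,
and the two factors have disjoint supports if $\|P\zeta\|_\infty>2q$.
\end{proof}

\subsection{Proofs from Section \ref{sec:rows}}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
Apply Thm.~\ref{thm:rv} to the rows $x_i$ of $\sqrt MH$, with $D=\diag(\varepsilon)$. We have $\sum_ix_ix_i^\top=MI$ and $\sum_i\varepsilon_ix_ix_i^\top=M\,HDH$, so
\[
\E\max_{|S|\le s}\|(HDH)_{S,S}\|\le Cq^2\sqrt{s/M}.
\]
With probability at least $1/2$, none of the $q$ maxima for $s=2,4,\dots,M$ exceeds $2q$ times this bound. The lemma follows because $(HDH)_{S,S'}$ is a submatrix of the principal submatrix on $S\cup S'$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:rows}]
Suppose the algorithm makes $T\le M/q^9$ phase queries. Let $P=I-\Phi^\top\Phi$, and replace $g$ by the noise of Lemma~\ref{lem:noise} for $V=\ker\Phi$. This changes acceptance probabilities by $o(1)$, where $o(1)$ refers to $q\to\infty$.

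\emph{Step 1: each frequency has few large coordinates.}
For any $h\in\R^r$, let $F(h)\in[0,1]$ be the acceptance probability on $z=\tau\Phi^\top h+g$, averaged over $g$. By \eqref{eq:state} and Lemma~\ref{lem:noise}, $F$ is a finite linear combination of functions $e^{\ii\ip{\tau\Phi\zeta}{h}}$, where $\zeta$ has at most $2T$ nonzeros and $\|P\zeta\|_\infty\le2q$.

Fix such a $\zeta$. Lemma~\ref{lem:rip} gives $\|\Phi\zeta\|^2\le C_0^2q^6\frac{r+2T}{M}\|\zeta\|^2\le\frac14\|\zeta\|^2$. Hence
\[
\tfrac34\|\zeta\|^2\le\ip{\zeta}{P\zeta}\le2q\|\zeta\|_1\le2q\sqrt{2T}\,\|\zeta\|,
\]
and $\|\zeta\|\le4q\sqrt T$. Let $S$ be the set of coordinates where $|\tau\Phi\zeta|>1$. By Lemma~\ref{lem:rip} again,
\[
|S|\le\tau^2\|(\Phi\zeta)_S\|^2\le\frac{16C_0^2q^8\tau^2T}{M}\,(|S|+2T).
\]
The fraction is at most $1/2$ for large $q$. Therefore
\begin{equation}\label{eq:deg}
|S|\le K_*:=64C_0^2q^8\tau^2T^2/M .
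\end{equation}

\emph{Step 2: small coordinates do not distinguish $\mu_0$ from $\mu_1$.}
Fix a real even Schwartz function $\chi$ such that $\int\chi(t)e^{\ii\omega t}dt$ equals $1$ for $|\omega|\le1$ and $0$ for $|\omega|\ge2$. The signed measure $\nu=\mu_1-\mu_0$ is supported in $[-1,1]$, has total variation norm at most $2$, and annihilates polynomials of degree below $q$. Taylor's formula with integral remainder and Bernstein's inequality give
\[
\|\nu*\chi\|_1\le2\|\chi^{(q)}\|_1/q!\le2^{q+1}\|\chi\|_1/q!\le M^{-2}.
\]
So the signed measure $\nu'=\nu-\nu*\chi$ is within $M^{-2}$ of $\nu$ in that norm, and $\int e^{\ii\omega t}d\nu'(t)=0$ for $|\omega|\le1$.

\emph{Step 3: a polynomial in $\theta$.}
Define the real polynomial
\[
f(\theta)=\int F\,d(\mu_0+\theta\nu')^{\otimes r}.
\]
The integral of each exponential in $F$ is a product over the $r$ coordinates, and only the factors indexed by $S$ depend on $\theta$. By \eqref{eq:deg}, $\deg f\le K_*$. Since $0\le F\le1$ on all of $\R^r$, for $\theta\in[0,1]$ we have
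\[
\Big|f(\theta)-\int F\,d(\mu_0+\theta\nu)^{\otimes r}\Big|\le(1+M^{-2})^r-1=o(1).
\]
Thus $|f|\le2$ on $[0,1]$, and $|f(10q/r)-f(0)|\ge1/5$. Markov's inequality gives $1/5\le4K_*^2\cdot10q/r$, that is, $K_*\ge\sqrt{r/(200q)}$. By the definition of $K_*$, this yields $T=\Omega(q^{-17/4}\sqrt Mr^{1/4}/\tau)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:rows}]
Let $L=\log m$, with $m$ large. Since $\kappa\le\rho$, we have $W_{\rm row}\le\rho^{5/2}$. So the claim is vacuous unless $\rho\ge L^{20}$, which we assume. Let $M=2^q$ be the largest power of two not exceeding $\min\{m,(\kappa\rho)^2\}/L^{16}$, and put
\[
r=\Big\lfloor\frac{\min\{M,\rho^2\}}{L^{12}}\Big\rfloor,\qquad
\tau=\frac{L^8\sqrt M}{\kappa\rho},\qquad
\sigma=\frac{\kappa}{L^2},\qquad
\beta=\frac\tau q(1-q^{-2}).
\]
Then $q\le L$, $M\ge L^{24}/2$ and $\sigma\ge1$, and the hypotheses of Prop.~\ref{prop:rows} hold. Its bound is
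\[
\tilde\Omega(\min\{M,\kappa\rho r^{1/4}\})=\tilde\Omega(\min\{m,(\kappa\rho)^2,\kappa\rho m^{1/4},\kappa\rho^{3/2}\})=\tilde\Omega(W_{\rm row}).
\]
It remains to use each of the three tasks to distinguish $\mathcal D_0$ from $\mathcal D_{10q/r}$.

Let $\tilde z_a$ be the multiple of $\tau/M$ in $[-1,1]$ nearest to $z_a/q$. Write $HDH$ as a product of $3q$ layers, some of them identities. Let $A_B$ be $A(\tilde z)$, padded with an identity block to order $m$. A query to $A_B$ costs $O(1)$ queries to $\tilde z$. Lemma~\ref{lem:phase} applies, because $\|\Phi e_a\|<1$ by Lemma~\ref{lem:rip}, so each $g_a$ has positive variance.

Under every $\mathcal D_\theta$ and for every unit vector $v$, Hoeffding's lemma shows that $\ip vz$ is centered and subgaussian with variance proxy $\tau^2\|\Phi v\|^2+\|Pv\|^2\le1$. Hence, with probability $1-O(qMe^{-q^2/8})=1-o(1)$, the vector $z$ and all vectors $G_l\cdots G_1z$ have sup norm at most $q/2$. Assume this event. Then $\|\tilde z-z/q\|\le\tau/\sqrt M\le\tau/(2q^3)$. So the hypothesis of Prop.~\ref{prop:basis}(d) holds, and
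\[
\beta\one-\Phi\tilde z=\frac\tau q\big((1-q^{-2})\one-h\big)+v',\qquad\|v'\|\le\frac{\tau}{2q^3}.
\]
This vector has norm at most $\tau\sqrt r\le\sqrt M/\sigma$. By Prop.~\ref{prop:basis}(c), $\|A_B^{-1}\|=O(L\sigma)\le\kappa$.

Put $x^*=A_B^{-1}(\eta e_1/2)$. Under $\mathcal D_0$, \eqref{eq:mu} and parts (b) and (d) of Prop.~\ref{prop:basis} give $x^*\ge0$. Under $\mathcal D_{10q/r}$, some $h_j$ equals $1$ with probability at least $1-e^{-10}$. The corresponding output coordinate of $x^*$ is then at most
\[
-\frac{2\eta\sigma^2}{\sqrt M}\cdot\frac{\tau}{2q^3}\le-\frac{L\kappa\eta}{\rho}=-L\delta\le-4\delta .
\]
A feasibility test with $b=\eta e_1/2$ therefore distinguishes the two distributions with advantage at least $\frac23(1-e^{-10})-\frac13-o(1)>\frac14$. So does an unboundedness test with $A_k=-\eta e_1/2$ and $b=0$.

For the ratio test, choose a padding coordinate $\star$, change its diagonal entry to $1/\kappa$, and set
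\[
b=\frac{2\delta}{\kappa}e_\star,\qquad A_k=-\frac\eta2e_1+\frac{4\delta}{\kappa}e_\star .
\]
Both have norm at most $\eta$. Now $x=2\delta e_\star$ and $u=-x^*+4\delta e_\star$, with $x^*_\star=0$, so the promises of the ratio test hold. If $x^*\ge0$, the only valid answer is $\star$. If some $x^*_j\le-4\delta$, then $\star$ is invalid, because its step length $1/2$ makes coordinate $j$ at most $-2\delta$. So the ratio test also distinguishes the two distributions.
\end{proof}

\subsection{Proofs from Section \ref{sec:cols}}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Choose the sets independently and uniformly. For a fixed $S$ with $|S|\le K$, we have $\Pr[|S\cap C_j|\ge k]\le(wK/r)^k\le1/r$. The expected number of such $j$ is at most $r$. By the Chernoff bound, the number exceeds $6r$ with probability at most $2^{-6r}$. There are at most $2^r$ sets $S$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:cols}]
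Let $R=4wq^2$. By Lemma~\ref{lem:noise} and rescaling, we may replace the term $g/(4wq)$ by noise with a density $|\varphi|^2$ such that $\hat\varphi$ is supported in $[-R,R]^r$. The acceptance probability is then at most $2/r$ for $j=0$ and at least $1/2$ for $j\ge1$. We may assume that the number $T\ge1$ of queries satisfies
\begin{equation}\label{eq:small}
8eR\sqrt{Tr}\le K,
\end{equation}
since otherwise $T=\Omega(r^{1-2/k}/q^4)$ already.

\emph{Step 1: a representation in which queries depend weakly on $h$.}
For $h\in\R^r$ put $\vartheta(h)=H(h-p\one)$. Let $\psi_t$ be the state in \eqref{eq:state}, taken just before query $t+1$, or at the end if $t=T$. Keep the noise in an additional register, so that the joint state is the function $g\mapsto\varphi(g)\psi_t(\vartheta(h)+g)$. Its Fourier transform is
\[
\Psi_t(h)(\omega)=\sum_\zeta e^{\ii\ip{\zeta}{\vartheta(h)}}\hat\varphi(\omega-\zeta)v_{t,\zeta}.
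\]
In this basis, the query $(a,\lambda)$ multiplies by $e^{\ii\lambda\vartheta_a(h)}$ and moves $\omega$ to $\omega+\lambda e_a$.

Let $\clip$ truncate each coordinate to $[-R,R]$, let $\soft(\omega)=\omega-\clip(\omega)$, and define
\[
F_t(h)(\omega)=e^{-\ii\ip{\soft(\omega)}{\vartheta(h)}}\Psi_t(h)(\omega).
\]
This is a unit vector in the joint space $\mathcal K$. The added phase acts only on the noise register, so $\|\Pi_{\rm acc}F_T(h)\|^2$ is the acceptance probability given $h$, where $\Pi_{\rm acc}$ is the accepting projector. The vector $F_0$ does not depend on $h$, because $\soft$ vanishes on the support of $\hat\varphi$. Furthermore,
\[
F_{t+1}(h)=V_t\,e^{\ii X(h)}F_t(h).
\]
Here $V_t$ is a unitary independent of $h$, namely the shift of $\omega$ followed by the next unitary of the algorithm. The operator $X(h)$ multiplies the component $(a,\lambda,\omega)$ by $\Delta\,\vartheta_a(h)$, where
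\[
\Delta=\lambda-\soft(\omega_a+\lambda)+\soft(\omega_a)=\clip(\omega_a+\lambda)-\clip(\omega_a)\in[-2R,2R].
\]
Since $|H_{ai}|=1/\sqrt r$, we can write
\begin{equation}\label{eq:weak}
X(h)=\sum_{i=1}^r(h_i-p)X_i,\qquad\|X_i\|\le2R/\sqrt r,
\end{equation}
with Hermitian operators $X_i$ independent of $h$.

\emph{Step 2: the states have low degree.}
For $t<T$ and $s\in[0,1]$, let $F_{t,s}=e^{\ii sX}F_t$. Every matrix element of $F_{t,s}(h)$ is the Fourier transform of a finite measure supported on frequencies
\[
H\big(\zeta-\soft(\omega)+s\Delta e_a\big),\qquad\text{where }\|\omega-\zeta\|_\infty\le R .
\]
The vector $\zeta-\soft(\omega)$ has entries of size at most $2R$, and it vanishes wherever $\zeta$ does. So these frequencies have norm at most $2R\sqrt t+2R\le4R\sqrt T$. Also, $\|F_{t,s}(h)\|=1$ for every real $h$.

Apply Bernstein's inequality on the line through $0$ and $h\in\{0,1\}^r$. It shows that $F_{t,s}(h)$ differs from its Taylor polynomial of degree $K-1$ at $0$ by at most
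\[
(4R\sqrt{Tr})^K/K!\le(4eR\sqrt{Tr}/K)^K\le2^{-K},
\]
where we used \eqref{eq:small}.

The functions $\chi_S(h)=\prod_{i\in S}(h_i-p)/\sqrt{p(1-p)}$ form an orthonormal basis of $L^2(\pi_0)$. Expand $F\in L^2(\pi_0;\mathcal K)$ as $\sum_S\chi_S\hat F(S)$, and let $Q_j$ keep the terms with $|S\cap C_j|\ge k$. We have shown that the terms of $F_{t,s}$ with $|S|\ge K$ have total squared norm at most $4^{-K}$. By Lemma~\ref{lem:sets},
\begin{equation}\label{eq:heavy}
\frac1{r^2}\sum_{j=1}^{r^2}\|Q_jF_{t,s}\|_{\pi_0}^2\le\frac6r+4^{-K}\le\frac7r .
\end{equation}

\emph{Step 3: extrapolation.}
Define $\Gamma_j:L^2(\pi_0;\mathcal K)\to L^2(\pi_j;\mathcal K)$ by keeping the terms with $|S\cap C_j|\le k$ and then substituting $h_{C_j}=\one$. It fixes constant functions, and it commutes with operators on $\mathcal K$ that do not depend on $h$. By Cauchy--Schwarz,
\[
\|\Gamma_j\|^2\le\sum_{S\subseteq C_j,\ |S|\le k}\chi_S(\one)^2\le\Lambda^2:=(w+1)^kp^{-k}=(w+1)^kr^{1/k}.
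\]
Regard $h_i$ as a multiplication operator. The operator $\Gamma_jh_i-h_i\Gamma_j$ is zero if $i\notin C_j$. If $i\in C_j$, it has norm at most $2\Lambda$, and it annihilates every term with $|S\cap C_j|<k$, because nothing is discarded from such a term in either order. With \eqref{eq:weak}, this gives
\[
\|(\Gamma_jX-X\Gamma_j)F\|_{\pi_j}\le\frac{4wR\Lambda}{\sqrt r}\|Q_jF\|_{\pi_0}.
\]
Differentiating $e^{\ii(1-s)X}\Gamma_je^{\ii sX}F_t$ with respect to $s$, we obtain
\[
\|\Gamma_jF_{t+1}-F_{t+1}\|_{\pi_j}\le\|\Gamma_jF_t-F_t\|_{\pi_j}+\frac{4wR\Lambda}{\sqrt r}\int_0^1\|Q_jF_{t,s}\|_{\pi_0}\,ds .
\]
We have $\Gamma_jF_0=F_0$. Sum over $t$, average over $j$, and use \eqref{eq:heavy}. Some $j$ then satisfies $\|\Gamma_jF_T-F_T\|_{\pi_j}\le11wR\Lambda T/r$. For this $j$,
\[
\frac1{\sqrt2}\le\|\Pi_{\rm acc}F_T\|_{\pi_j}
\le\|\Gamma_j\Pi_{\rm acc}F_T\|_{\pi_j}+\frac{11wR\Lambda T}{r}
\le\Lambda\sqrt{\frac2r}+\frac{11wR\Lambda T}{r}.
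\]
The first term on the right tends to zero. Hence $T=\Omega(r^{1-1/(2k)}/q^2)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Thm.~\ref{thm:cols}]
Pricing solves the optimality test, so we treat the latter. Fix $k\ge\max\{3,2/\gamma\}$, and let $L=\log m$ with $m$ large.

\emph{Step 1: a Boolean function.}
Let $s$ be a power of two with $q\le s<2q$. For $\xi\in\{\pm1\}^{r\times s}$ put
\[
\tilde z_a=\sum_{l=1}^s2^{-l}\xi_{a,l},\qquad Y_j=q\sum_{i\in C_j}(H\tilde z)_i,\qquad\theta=w(1-p)-\tfrac23 .
\]
Let $f(\xi)=0$ if all $Y_j\le\theta$, and $f(\xi)=1$ if some $Y_j\ge\theta+\frac13$.

Given $z$, choose $\xi$ so that $\tilde z$ is nearest to $z/q$. Under each $\mathcal E_j$, except with probability $r^{-\omega(1)}$, we have $\|z\|_\infty\le q$ and $\|Hg\|_\infty\le q$. This follows from Hoeffding's inequality and the Gaussian tail bound, since conditioning on $C_j$ moves each coordinate of $z$ by at most $w/\sqrt r$. In that event, for every $j'$,
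\[
\Big|Y_{j'}-\sum_{i\in C_{j'}}(h_i-p)\Big|\le\tfrac14+wq\sqrt r\,2^{-s}\le\tfrac13 .
\]
Then $f(\xi)=1$ if $h$ is all-one on some $C_{j'}$, and $f(\xi)=0$ otherwise. Under $\pi_0$ the former has probability at most $r^2p^w=r^{-2}$. Reduce the error of an algorithm for $f$ to $r^{-2}$ with $O(q)$ repetitions. Lemma~\ref{lem:phase} and Prop.~\ref{prop:cols} give $Q(f)=\Omega(r^{1-2/k}/q^5)$.

Now let $J\ge2$ be a power of two, and write each $\xi_{a,l}$ as a sum of $J-1$ signs $\xi_{a,l,t}$. By Thm.~\ref{thm:comp}, evaluating $f$ from these signs takes
\begin{equation}\label{eq:composed}
\Omega(r^{1-2/k}J/q^5)=\Omega\big((rJ)^{1-\gamma}/q^5\big)
\end{equation}
queries.

\emph{Step 2: parameters.}
Decreasing $\kappa$ or increasing $\epsilon$ can only make the test easier. If $\kappa>\sqrt m$, replace it by $\sqrt m$; we have $W_{\rm col}=m$ before and after. Next, if $\kappa\rho\min\{n^{1/4},\rho\}>m$, increase $\epsilon$, possibly beyond $1$, until equality holds. The value of $W_{\rm col}$ has not changed, and now
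\[
W_{\rm col}=\kappa\rho\min\{n^{1/4},\rho\}\le m .
\]
Moreover $\kappa\le\rho^2$, because either $\rho\ge\kappa$ or $\kappa\rho^2\ge m\ge\kappa^2$. Thus $W_{\rm col}\le\rho^4$, and we may assume $\rho\ge L^{20}$.

Let $\sigma=\kappa/L^2$. Choose $r$, and then $J$, as the largest powers of two with
\[
r\le\min\{\sqrt n,\rho^2\}/L^{12},\qquad J\le\kappa\rho/(L^7\sqrt r).
\]
Then $r\to\infty$ with $m$, and
\[
J\ge\frac{\kappa}{2L}\ge\max\{\sigma,2\},\qquad r^2\le n-m,\qquad\frac{W_{\rm col}}{3L^{13}}\le rJ\le\frac{W_{\rm col}}{L^{13}} .
\]
In particular $q\le L$, and \eqref{eq:composed} is $\tilde\Omega(W_{\rm col}^{1-\gamma})$.

\emph{Step 3: the linear program.}
Let $M=rsJ\le2m/L^{12}$. Define $Z\in[-1,1]^M$ by $Z_{a,l,t}=2^{-l}\xi_{a,l,t}$ for $t<J$, and $Z_{a,l,J}=0$. Let $\Phi=H_r\otimes\one^\top/\sqrt{sJ}$, which consists of $r$ rows of $H_M$. Then
\[
\Phi Z=\frac{H\tilde z}{\sqrt{sJ}},\qquad\|\Phi Z\|\le\frac{\sqrt M}{sJ}\le\frac{\sqrt M}{\sigma}.
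\]
Apply Prop.~\ref{prop:basis} with $\beta=0$. Let $A_B$ be $A(Z)^\top$, padded with an identity block to order $m$, and let $c_B=e_1$ and $b=0$. Then $\|A_B^{-1}\|=O(L\sigma)\le\kappa$. The output coordinates of the dual vector $y$ are $-4\sigma^2H\tilde z/(sJ\sqrt r)$.

For $j\le r^2$, let the $j$-th nonbasic column equal $-\eta/\sqrt w$ on the output coordinates in $C_j$, and zero elsewhere. Give it the cost $\alpha\theta$, where
\[
\alpha=\frac{4\eta\sigma^2}{q\sqrt w\,sJ\sqrt r}\ge\frac{2L\epsilon}{\sqrt w}\ge3\epsilon .
\]
Its reduced cost is $\alpha(\theta-Y_j)$. Fill the remaining nonbasic positions with copies of these columns. If $f=0$ then $\bar c_N\ge0$, and if $f=1$ then some reduced cost is at most $-\epsilon$. Only $A_B$ depends on the signs, and a query to it costs $O(1)$ queries to them. So \eqref{eq:composed} is a lower bound for the optimality test.
\end{proof}

\subsection{Proofs from Section \ref{sec:upper}}

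Let $\mathcal U_0,\mathcal U_1$ be finite sets of unitaries. Throughout, $U\in\mathcal U_0$ prepares $y$, and $U'\in\mathcal U_1$ prepares $y'$. A \emph{term} is a function of $(U,U')$ of the form
\[
\ip{(y'-y)\otimes v_U}{v'_{U'}}\qquad\text{or}\qquad\ip{v_U}{(y'-y)\otimes v'_{U'}},
\]
where $v_U$ and $v'_{U'}$ are vectors in suitable Hilbert spaces. Its \emph{cost} is $\max_U\|v_U\|\cdot\max_{U'}\|v'_{U'}\|$. The next lemma is a special case of the dual adversary bound \cite{LMRSS,Bel}; we include the proof for convenience.

\begin{lemma}\label{lem:adv}
If the constant $1$ is a sum of terms of total cost $C$, then $O(C)$ calls distinguish $\mathcal U_0$ from $\mathcal U_1$ with bounded error.
\end{lemma}

\begin{proof}
The matrix $\hat U=\left(\begin{smallmatrix}0&U^\dagger\\U&0\end{smallmatrix}\right)$ is a Hermitian unitary. It contains both the column $y$ and the row $y^\top$, in fixed positions. So every term can be written as $\ip{v_U}{(\hat U'-\hat U)v'_{U'}}$ with the same norms, where identity factors are omitted. Balance the two norms in each term, take direct sums, and rescale. This gives
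\[
\ip{v_U}{(\hat U'-\hat U)v'_{U'}}=1,\qquad\|v_U\|\le1/10,\qquad\|v'_{U'}\|\le10C .
\]
There are finitely many vectors, so we may take their space $\mathcal V$ to be finite dimensional. Also $C\ge1/2$.

In $\mathbb C\ket*\oplus\mathcal V\oplus\mathcal V$, let $\Pi_U$ project onto $\mathbb C\ket*\oplus\{(v,\hat Uv):v\in\mathcal V\}$. The reflection $2\Pi_U-I=1\oplus\left(\begin{smallmatrix}0&\hat U\\ \hat U&0\end{smallmatrix}\right)$ takes $O(1)$ calls. Let $\Pi'$ project onto the span of the vectors $\ket*+(v_U,\hat Uv_U)$ for $U\in\mathcal U_0$.

For an input in $\mathcal U_0$, its own such vector is fixed by both reflections, and after normalization it has squared overlap at least $50/51$ with $\ket*$. For an input $U'\in\mathcal U_1$, the vector $v''=\ket*+(-\hat U'v'_{U'},v'_{U'})$ satisfies $\Pi'v''=0$, $\Pi_{U'}v''=\ket*$ and $\|v''\|\le1+15C$. By Thm.~\ref{thm:gap}, $\|P_\Theta\ket*\|\le1/20$ for $\Theta=1/(10+150C)$. Phase estimation on $\ket*$ therefore separates the two cases with $O(C)$ calls.
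\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:poly}]
Let $\mathcal U_0$ contain the inputs that satisfy all inequalities, and $\mathcal U_1$ those that violate one by at least $\xi$. Let $\varpi(t)$ be the probability density proportional to $(1+t^2)^{-3}$. For $p\in(0,1]$, let $t_1,\dots,t_n$ be independent, each drawn from $\varpi$ with probability $p$ and zero otherwise. They are symmetric, with $\E t_j^2=O(p)$ and $\E t_j^4=O(p)$. In the $L^2$ space of these variables, define the unit vectors
\[
\psi_y=\exp\Big(\frac\ii\xi\sum_jt_j\ip{a_j}{y}\Big).
\]
With $\phi(\lambda)=\E e^{\ii t_1\lambda}$ and $\lambda_j=\ip{a_j}{y'-y}/\xi$, we have $\ip{\psi_y}{\psi_{y'}}=\prod_j\phi(\lambda_j)$. We express both parts of
\[
1=\ip{\psi_y}{\psi_{y'}}+\big(1-\ip{\psi_y}{\psi_{y'}}\big)
\]
through terms.

\emph{The first part.}
Fix a smooth function $f_0$ that vanishes for $\lambda\le0$ and equals $1/\lambda$ for $\lambda\ge1$. The first three derivatives of $\phi$ are bounded uniformly in $p$. Hence $\phi f_0$ and its first three derivatives have $L^2$ norm $O(1)$. By Plancherel's theorem,
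\[
\phi(\lambda)f_0(\lambda)=\int f_1(t)e^{\ii t\lambda}dt\qquad\text{with}\qquad\int|f_1|^2/\varpi=O(1).
\]
Put $\beta(t)=f_1(t)/(p\varpi(t))$ for $t\ne0$, and $\beta(0)=0$. Then $\E|\beta(t_j)|^2=O(1/p)$, and $\E[\beta(t_j)e^{\ii t_j\lambda}]=\phi(\lambda)/\lambda$ for $\lambda\ge1$.

For each $U'$, fix an index $j$ whose inequality is violated by at least $\xi$. Then $\lambda_j\ge1$ for every $U\in\mathcal U_0$, and independence gives
\[
\ip{\psi_y}{\psi_{y'}}=\lambda_j\ip{\psi_y}{\beta(t_j)\psi_{y'}}=\big\langle(y'-y)\otimes\psi_y,\ \xi^{-1}a_j\otimes\beta(t_j)\psi_{y'}\big\rangle .
\]
This is a term of cost $O(1/(\xi\sqrt p))$.

\emph{The second part.}
Differentiating $\ip{\psi_{sy}}{\psi_{sy'}}$ in $s$ gives
\begin{equation}\label{eq:setup}
1-\ip{\psi_y}{\psi_{y'}}=-\frac\ii\xi\int_0^1\sum_j\ip{a_j}{y'-y}\,\ip{\psi_{sy}}{t_j\psi_{sy'}}\,ds .
\end{equation}
We regard $s$ as one more variable of the $L^2$ space, uniform on $[0,1]$. Then \eqref{eq:setup} is a term with vectors $\psi_{sy}$ and $-\ii\xi^{-1}\sum_ja_j\otimes t_j\psi_{sy'}$. Its cost is $\xi^{-1}(\E\|\sum_jt_ja_j\|^2)^{1/2}=O(\sqrt{pn}/\xi)$. Taking $p=n^{-1/2}$ in Lemma~\ref{lem:adv} proves (a).

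For (b), let $O_j$ project onto the functions that are odd in $t_j$. As operators, $t_j=O_jt_j+t_jO_j$, so
\[
\ip{\psi_{sy}}{t_j\psi_{sy'}}=\ip{t_jO_j\psi_{sy}}{\psi_{sy'}}+\ip{\psi_{sy}}{t_jO_j\psi_{sy'}} .
\]
This splits \eqref{eq:setup} into two terms, one of each form. For orthonormal $a_j$,
\[
\Big\|\sum_ja_j\otimes t_jO_j\psi_{sy}\Big\|^2=\sum_j\E\Big[t_j^2\sin^2\frac{st_j\ip{a_j}{y}}{\xi}\Big]\le\frac{\E t_1^4}{\xi^2}\sum_j\ip{a_j}{y}^2=O(p/\xi^2),
\]
and the same holds for $y'$. Both terms therefore cost $O(\sqrt p/\xi^2)$. Taking $p=\xi$ proves (b).

For (c), one call prepares the state $(\ket0\ket0\ket0+\ket1U\ket0\ket0)/\sqrt2$. Let $v_0=\ket0\ket0\ket0$ and $v_j=\ket1\ket0\otimes a_j$. The observable $v_jv_0^\dagger+v_0v_j^\dagger$ has Frobenius norm at most $\sqrt2$ and expectation $\ip{a_j}{y}$ in that state. Apply Thm.~\ref{thm:shadows}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Thms.~\ref{thm:rows} and \ref{thm:cols}]
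Reading the basis takes $O(dm)$ queries. For the other bounds, we first turn Prop.~\ref{prop:poly} into a minimization routine.

For a set $S$ of indices, the smallest slack $\min_{j\in S}(\theta_j-\ip{a_j}{y})$ is within $1$ of $\min_{j\in S}\theta_j$. Binary search over a common shift of the $\theta_j$ estimates it to error $O(\xi)$. If we repeatedly halve $S$ and keep the half with the smaller estimate, we find an index whose slack is within $O(\xi\log n)$ of the minimum. After rescaling $\xi$ and reducing the error probabilities, we can thus find the smallest slack, and an index attaining it, to accuracy $\xi$ with polylogarithmic overhead.

By Thm.~\ref{thm:qlsa}, $\tilde O(d\kappa)$ queries prepare $A_B^{-\top}c_B/(4\kappa)$ with error much smaller than $1/\rho$. With $a_j=A_j/\eta$ and $\theta_j=c_j/(4\kappa\eta)$ for $j\in N$, the slacks are $\bar c_j/(4\kappa\eta)$ up to that error. Parts (a) and (c) of Prop.~\ref{prop:poly}, with $\xi=\Theta(1/\rho)$, give the smallest reduced cost and a column attaining it, both to accuracy $\epsilon/4$. This takes $\tilde O(d\kappa\rho\min\{n^{1/4},\rho\})$ queries. Return the column if the estimate is below $-\epsilon/2$, and report $\min_j\bar c_j>-\epsilon$ otherwise. This completes the proof of Thm.~\ref{thm:cols}.

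In the same way, for any $\alpha\in[0,1]$ we can prepare $(x-\alpha u)/(8\kappa\eta)$, and we can prepare $-u/(8\kappa\eta)$. With the orthonormal vectors $a_j=-e_j$, parts (a) and (b) find the smallest coordinate of $x-\alpha u$ or of $-u$, and an index attaining it, to accuracy $\delta/8$. This takes $\tilde O(d\kappa\rho\min\{m^{1/4},\sqrt\rho\})$ queries, and it solves the feasibility and unboundedness tests.

For the ratio test, let $f(\alpha)=\min_j(x-\alpha u)_j$. This function is concave and $\kappa\eta$-Lipschitz, with $f(0)\ge0$ and $f(1)\le-\delta$. Bisect $[0,1]$, comparing estimates of $f$ with $-\delta/2$. This maintains an interval $[\alpha_0,\alpha_1]$ with $f(\alpha_0)\ge-5\delta/8$ and $f(\alpha_1)\le-3\delta/8$. After $O(\log(2\rho))$ steps its length is at most $1/(8\rho)$, and then $f(\alpha_1)\ge-3\delta/4$.

Find $\ell$ with $(x-\alpha_1u)_\ell\le f(\alpha_1)+\delta/8<0$. Since $x_\ell\ge0$, we have $u_\ell>0$ and $0\le x_\ell/u_\ell<\alpha_1$. By concavity, $f(x_\ell/u_\ell)\ge\min\{f(0),f(\alpha_1)\}\ge-\delta$. So $\ell$ is a valid answer, which completes the proof of Thm.~\ref{thm:rows}.
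\end{proof}

\end{document}
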